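\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\Mh}{\hat{\mathcal M}_{\gamma_n}}
\newcommand{\lmax}{\lambda_{\max}(\Sigma)}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sharp Dimension Ranges for Variable Screening\\ in Heavy Tailed Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal screening is often the first step in a regression on many time series. Yousuf \cite{Y} proved that Sure Independence Screening (SIS) is valid for dependent covariates and errors with finitely many moments, provided the dimension $p_n$ stays below a power of $n$ limited by the number of moments. This paper determines, up to logarithmic factors, the worst case probability that SIS retains a covariate which is uncorrelated with the response. The admissible power of $n$ is at least doubled. If the response has $q$ moments and the signals have size $n^{-\kappa}$ with $\kappa<1/2-1/q$, this power grows without bound as the memory of the covariates shortens. Under geometric decay, $\log p_n$ can be nearly $n^{1-2\kappa q/(q-2)}$, with heavy tails and no change to the procedure. For sub-Gaussian processes with summable dependence, the exponent for $\log p_n$ rises from $(1-2\kappa)/3$ to $(1-2\kappa)/2$. We show that none of these exponents can be improved for SIS, and we extend the upper bounds to generalized least squares screening (GLSS).
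\end{abstract}

\section{Introduction}

In macroeconomics, finance and neuroimaging, the number of series which might explain a response can far exceed the length of the record. These series are usually serially dependent, and many are heavy tailed. A common working model is
\begin{equation}\label{model}
Y_t=\sum_{j=1}^{p_n}X_{tj}\beta_j+\epsilon_t,\qquad t=1,\ldots,n,
\end{equation}
where few of the $\beta_j$ are non-zero. SIS, due to Fan and Lv \cite{FL}, reduces the dimension by keeping the covariates with large marginal regression coefficients. The main theoretical question is how large $p_n$ can be if the selected set is to be small and still contain every active covariate. For independent, light tailed observations, $p_n$ can grow exponentially in a power of $n$ \cite{FL,FS}.

Yousuf \cite{Y} studied this question for time series, using the functional dependence measure of Wu \cite{W} and the inequalities of Wu and Wu \cite{WW}. With $r$ moments and signals of size $n^{-\kappa}$, Theorem 1 of \cite{Y} requires $p_n=o(n^{r(1-\kappa)/2-1})$, however weak the dependence is. Exponential growth is obtained there only for exponentially light tails. The same division appears in the partial distance correlation screening of \cite{YF}, and the marginal regression test of \cite{H} assumes that all moments are finite. The max-norm Nagaev inequality of Zhang and Wu \cite{ZW} improves on a union bound, but the resulting power of $n$ is still capped by the number of moments.

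Other works handle heavy tails by changing the statistic. For independent data, one can screen with rank correlations \cite{LPZZ} or self-normalized correlations \cite{MRT}. For time series with geometrically decaying dependence, exponential dimensions are reached by block self-normalized sums \cite{CSWX}, and by Huber type or truncated covariance estimators \cite{Z,XGLK}. These results do not describe ordinary SIS, and they do not cover polynomially decaying dependence.

In this work we find the range of $p_n$ for ordinary SIS, with matching upper and lower bounds. The proof in \cite{Y} treats the numerator and the denominator of a marginal coefficient separately. However, an outlier in a covariate enters the numerator linearly and the denominator quadratically. It causes a false selection only if the response has a large sum of squares at the same times. A single observation of the response is large enough for this only when $\kappa\ge 1/2-1/q$. Below that boundary, a covariate must imitate the response at many time points, and its memory determines how likely this is.

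The benefit of self-normalization is classical; see \cite{CSWX} and the references there. Our proof also borrows the dyadic approximation scheme of \cite{LXW,WW}, with lags ordered by influence instead of by time, and the tail bounds for read-$k$ families which follow from Finner's inequality \cite{F,GLSS}. These are combined with a Bernstein inequality that needs only local sums to be small on an event, an idea in the spirit of Kim and Vu \cite{KV}.

Section \ref{s2} gives the dependence framework. Section \ref{s3} contains the results for SIS, and Section \ref{s4} treats GLSS. Section \ref{s5} discusses what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{s2}

Let $\xi_i$, $i\in\mathbb Z$, be iid random elements, and let $\mathcal F_i=\sigma(\xi_k,k\le i)$. The response and each covariate are assumed to have the form
\begin{equation}\label{shift}
V_t=V(\ldots,\xi_{t-1},\xi_t).
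\end{equation}
The functions and the law of $\xi_0$ may depend on $n$. Let $V_k^*$ be $V_k$ with $\xi_0$ replaced by an independent copy. Following \cite{W,WW}, define
\[
\delta_s(V_k)=\|V_k-V_k^*\|_s,\qquad
\|V\|_{s,\alpha}=\|V_0\|_s+\sup_{m\ge0}(m+1)^\alpha\sum_{k\ge m}\delta_s(V_k).
\]
A larger $\alpha$ corresponds to shorter memory, and $\alpha=0$ requires only summability.

Write $\Sigma$ for the covariance matrix of $(X_{t1},\ldots,X_{tp_n})$, and $\sigma_j^2=EX_{tj}^2$. The letters $C,c$ denote positive constants which depend only on the fixed parameters in our statements. We write $A\lesssim B$ if $A\le C(\log n)^CB$. All statements are for sufficiently large $n$.

\section{SIS under Serial Dependence}\label{s3}

The marginal coefficients and the selected model are
\[
\rho_j=\frac{EX_{tj}Y_t}{\sigma_j^2},\qquad
\hat\rho_j=\frac{\sum_{t=1}^nX_{tj}Y_t}{\sum_{t=1}^nX_{tj}^2},\qquad
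\Mh=\{j:|\hat\rho_j|\ge\gamma_n\},
\]
with $0/0=0$. Fix $\kappa\in[0,1/2)$ and $c_3>0$, and let $\gamma_n=c_3n^{-\kappa}$. Let $\mathcal M_*$ be the active set, of size $s_n\ge1$.

\subsection{Heavy tails and polynomial memory}

We use the following conditions.

\medskip\noindent\textbf{Condition A}: $|\rho_j|\ge c_1n^{-\kappa}$ for all $j\in\mathcal M_*$.

\medskip\noindent\textbf{Condition B}: $EY_t=EX_{tj}=0$ and $\sigma_j^2\ge c$ for all $j$.

\medskip\noindent\textbf{Condition C}: $\max_j\|X_j\|_{r,\alpha_x}\le K$ and $\|Y\|_{q,\alpha_y}\le K$, where $\alpha_x,\alpha_y\ge0$, $r>4$, and $\tau=qr/(q+r)>2$.

\medskip
The linear model is not required. If (\ref{model}) holds with $\sum_j|\beta_j|=O(1)$, then Condition C of \cite{Y}, with error parameters $(q_\epsilon,\alpha_\epsilon)$, implies ours with $q=\min(q_\epsilon,r)$ and $\alpha_y=\min(\alpha_x,\alpha_\epsilon)$. If $\sum_j|\beta_j|=O(n^\nu)$ and $\kappa+\nu<1/2$, the results apply to $Y_t/n^\nu$ with $\kappa+\nu$ in place of $\kappa$. The lower bound on $\sigma_j^2$ is also used in the proofs of \cite{Y}.

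Define, for $x\ge1$,
\begin{align*}
\theta&=r/2+r\alpha_x-\kappa\max(r,\,2+2r\alpha_x),\\
\psi_n(x)&=xn^{-\theta}+\min\big\{n^{1-q(1/2-\kappa)},\ x^{\tau/r}n^{1-\tau(1-\kappa)}\big\}+n^{-q(1/2+\alpha_y-\kappa)},\\
\chi_n&=n^{1-r(1-\kappa)/2}+n^{-r(1/2+\alpha_x-\kappa)}.
\end{align*}

\begin{thm}\label{t1}
Assume Conditions B and C.
\begin{enumerate}[(i)]
\item For every $c_2>0$,
\[
P\Big(\max_{j\le p_n}|\hat\rho_j-\rho_j|>c_2n^{-\kappa}\Big)\lesssim\psi_n(p_n)+\lmax\chi_n .
\]
\item If Condition A holds and $c_3\le c_1/2$, then
\[
P(\mathcal M_*\not\subset\Mh)\lesssim\psi_n(s_n)+s_nn^{1-r/2}.
\]
\item Let $F_n$ be the number of $j\in\Mh$ with $|\rho_j|\le c_4n^{-\kappa}$, where $c_4>0$ is a sufficiently small constant. Then $|\Mh|\le F_n+Cn^{2\kappa}\lmax$, and
\[
P(F_n\ge d)\lesssim\psi_n(p_n/d),\qquad 1\le d\le p_n .
\]
\end{enumerate}
\end{thm}

The quantity $\psi_n(p_n)$ decays polynomially if $p_n\le n^{\theta_*-\eta}$ for some $\eta>0$, where
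\[
\theta_*=\begin{cases}\theta,&\kappa<1/2-1/q,\\ \min\{\theta,\ r(1-\kappa-1/q)-1\},&\kappa\ge1/2-1/q.\end{cases}
\]
For bounded $s_n$, Theorem 1 of \cite{Y} allows a power of $n$ which is at most
\[
\min\{\tfrac r2(1/2+\alpha_x-\kappa),\ \tau(1-\kappa)-1\}.
\]
Since $q\le r$ in that setting, $\theta_*$ is at least twice as large. The restriction to $o(n^{r(1-\kappa)/2-1})$ now concerns $\lmax$ instead of $p_n$, and only in part (i). Part (iii) gives the model size $O(n^{2\kappa}\lmax)$ of \cite{Y} for $p_n$ up to $n^{\theta_*+2\kappa-\eta}\lmax$.

Applying the inequality of \cite{ZW} to the numerators, with the bound $O(p_n^{1/r})$ for their max-norm, gives at best the power $r(1-\kappa-1/q)-1$. Our exponent is strictly larger whenever $\kappa<1/2-1/q$ and $\alpha_x>1/2-1/\tau$, and it then tends to infinity with $\alpha_x$. For example, let $q=r=6$, $\kappa=1/4$ and $\alpha_x=\alpha_y=1$. The range is $n^{5/4}$ in \cite{Y}, $n^{5/2}$ using \cite{ZW}, and $n^{11/2}$ here.

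The next theorem shows that $\psi_n$ and $\theta_*$ are sharp. Call a model \emph{simple} if $Y_t=X_{t1}/2+\epsilon_t$, all variables are centered, $EX_{tj}\epsilon_t=0$ for all $j$, and $\Sigma$ is diagonal with entries in $[1,2]$. Then $\rho_1=1/2$ and $\rho_j=0$ for $j\ge2$, so Conditions A and B hold.

\begin{thm}\label{t2}
Let $c_3\le1/25$ and $p_n\ge2$. Each of the following holds for some sequence of simple models satisfying Condition C, with $K$ independent of $n$.
\begin{enumerate}[(i)]
\item $P(F_n\ge1)\gtrsim\min\{1,\psi_n(p_n)\}$.
\item $P(F_n\ge d_n)\ge c$, for any given integers $d_n\ge1$ with $p_n/d_n\ge n^{\theta_*+\eta}$, $\eta>0$.
\end{enumerate}
\end{thm}

Other values of $c_3$ are covered by rescaling the response.

\subsection{Ultrahigh dimensionality}

Exponential growth of $p_n$ is possible under either of two further conditions.

\medskip\noindent\textbf{Condition D1}: $\kappa<1/2-1/q$, and $\max_j\delta_r(X_{kj})\le K\varrho^k$ for some $\varrho\in(0,1)$.

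\medskip\noindent\textbf{Condition D2}: For some $a\ge0$ and all $s\ge2$, $\max_j\|X_j\|_{s,0}\le Ks^a$ and $\|Y\|_{s,0}\le K_s$, where $K_s$ does not depend on $n$.

\medskip
Condition D1 adds no moments and does not restrict the memory of the response. Condition D2 implies Condition C with $\alpha_x=\alpha_y=0$ and arbitrarily large $q,r$. When $\sum_j|\beta_j|=O(1)$, it follows from Condition D of \cite{Y}, with $a=\tilde\alpha_x$. Put
\[
b_1=1-\frac{2\kappa q}{q-2},\qquad b_2=\frac{1-2\kappa}{1+2a}.
\]

\begin{thm}\label{t3}
Fix $\eta>0$.
\begin{enumerate}[(i)]
\item Under Conditions B, C and D1, Theorem \ref{t1} holds with $\psi_n(x)$ replaced by $\{\log(nx)/n^{b_1}\}^{q/2-1}$.
\item Under Conditions B, C and D2, Theorem \ref{t1} holds with $\psi_n(x)$ replaced by $n^{-1/\eta}+x\exp(-n^{b_2-\eta})$.
\item Let $c_3\le1/25$. If $\kappa<1/2-1/q$ and $\log p_n\ge n^{b_1+\eta}$, there are simple models satisfying C and D1 with $P(F_n\ge\sqrt{p_n})\to1$. If $a>0$ and $\log p_n\ge n^{b_2+\eta}$, there are simple models satisfying D2 with the same property.
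\end{enumerate}
\end{thm}

Part (i) shows that finitely many moments suffice for ultrahigh dimensional SIS. For instance, it covers the diagonal VAR(1) design with $t_5$ innovations simulated in \cite{Y}, for every $\kappa<3/10$. When the response also has geometric memory, the truncated estimators of \cite{XGLK} allow $\log p_n$ up to nearly $n^{1-2\kappa}$. Parts (i) and (iii) show that omitting the truncation costs exactly $4\kappa/(q-2)$ in this exponent, whatever the value of $r$.

Theorem 2 of \cite{Y} gives an exponent of at most $(1-2\kappa)/(1+4a)$. Part (ii) raises this from $(1-2\kappa)/3$ to $(1-2\kappa)/2$ for sub-Gaussian covariates, and from $(1-2\kappa)/5$ to $(1-2\kappa)/3$ for sub-exponential ones. The uniform error bound then needs $\lmax$ to grow at most polynomially. The sure screening and model size bounds do not need this.

\section{Generalized Least Squares Screening}\label{s4}

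GLSS was introduced in \cite{Y}. Let $\Sigma_j$ be the $n\times n$ autocovariance matrix of $\epsilon_{t,j}=Y_t-\rho_jX_{tj}$. Let $\hat\Sigma_j$ be the Toeplitz matrix of the sample autocovariances of $Y_t-\hat\rho_jX_{tj}$, computed with divisor $n$ and set to zero beyond lag $l_n$. Regarding $X_j$ and $Y$ as $n$-vectors, GLSS thresholds
\[
\hat\beta_j^M=(X_j^T\hat\Sigma_j^{-1}X_j)^{-1}X_j^T\hat\Sigma_j^{-1}Y,
\]
which we set to zero when it is undefined. We use the autoregressive condition of \cite{Y}, with its uniformity in $j$ made explicit.

\medskip\noindent\textbf{Condition E}: For an integer $K$ and each $j$, there is a polynomial $\sum_{i=0}^Ka_{ij}z^i$, with $a_{0j}=1$ and no zeros in $|z|\le1+1/K$, such that $\sum_ia_{ij}\epsilon_{t-i,j}$ is white noise with variance $\varsigma_j^2\in[1/K,K]$.

\medskip
Let $\tilde X_{tj}=\sum_ia_{ij}X_{t-i,j}$ and $\tilde Y_{tj}=\sum_ia_{ij}Y_{t-i}$. The target of GLSS is $\beta_j^M=E\tilde X_{tj}\tilde Y_{tj}/E\tilde X_{tj}^2$.

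\medskip\noindent\textbf{Condition F}: $|\beta_j^M|\ge c_6n^{-\kappa}$ for all $j\in\mathcal M_*$.

\begin{thm}\label{t4}
Assume Conditions B, C and E with $q>4$, and let $l_n=\lceil c_0\log n\rceil$ with $c_0$ sufficiently large. Put
\[
R_n=\psi_n(p_n)+\lmax\chi_n+n^{1-q(1-\kappa)/2}+n^{-q(1/2-\kappa)}.
\]
\begin{enumerate}[(i)]
\item For every $c_2>0$, $P(\max_j|\hat\beta_j^M-\beta_j^M|>c_2n^{-\kappa})\lesssim R_n$.
\item Assume also Condition F, and let $0<c_5\le c_6/2$. Outside an event of probability $\lesssim R_n$, the set $\{j:|\hat\beta_j^M|\ge c_5n^{-\kappa}\}$ contains $\mathcal M_*$ and has at most $Cn^{2\kappa}\lmax$ elements.
\end{enumerate}
Under Condition D1 or D2, $\psi_n$ may be replaced as in Theorem \ref{t3}.
\end{thm}

For bounded $\lmax$, GLSS therefore attains all the exponents $\theta_*,b_1,b_2$ of Section \ref{s3}. The model size bound also dispenses with the assumption of proportional cross covariances made in \cite{Y}.

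\section{Discussion}\label{s5}

We have found the worst case order of the false selection probability of SIS, and sharp dimension exponents in three settings. The tails of the response fix the boundary $\kappa=1/2-1/q$. For stronger signals, heavy tailed covariates restrict $p_n$ to a power of $n$ only in combination with slowly decaying memory.

We have not optimized the logarithmic factors or shown that the term $\lmax\chi_n$ is sharp. The lower bounds concern SIS only, and are not minimax bounds over all procedures. They use errors which are uncorrelated with the covariates but dependent on them, as the conditions here and in \cite{Y} permit. Larger ranges may be available under independence.

\section{Appendix}

\subsection{Proofs of Results}

For a process $U$, write $S(U)=\sum_{t=1}^n(U_t-EU_t)$ and $|U|_2^2=\sum_{t=1}^nU_t^2$. Let $Q_j=|X_j|_2^2/n$. For $\ve\in[n^{-1/2},1]$ and $x\ge1$, define
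\begin{align*}
\pi(\ve)&=\max\{(n^{1/2+\alpha_x}\ve)^{-r},\ \ve^{-2}n^{-r/2}(n\ve^2)^{-r\alpha_x}\},\\
\psi(\ve,x)&=x\pi(\ve)+\min\{n(\sqrt n\ve)^{-q},\ x^{\tau/r}n(n\ve)^{-\tau}\}+(n^{1/2+\alpha_y}\ve)^{-q},\\
\psi^{(1)}(\ve,x)&=\ve^{-2}\{\log(nx)/(n\ve^2)\}^{q/2-1},\\
\psi^{(2)}(\ve,x)&=n^{-1/\eta}+x\exp\{-n^{-\eta}(n\ve^2)^{1/(1+2a)}\}.
\end{align*}
At $\ve=n^{-\kappa}$, the last three are the rates in Theorems \ref{t1} and \ref{t3}. Dividing $\ve$ by a power of $\log n$ changes $\psi$ and $\psi^{(1)}$ by logarithmic factors. In $\psi^{(2)}$, it is absorbed by starting from $\eta/2$. The upper bounds rest on the following lemma, which is proved in Section \ref{a2}.

\begin{lem}\label{key}
Assume Condition C, and fix $\kappa'<1/2$. For $\ve\in[n^{-\kappa'},1]$ and $0<d\le p_n$,
\[
P\Big(\#\big\{j:|S(X_jY)|>n\ve(1+\sqrt{Q_j})\big\}\ge d\Big)\lesssim\psi(\ve,p_n/d).
\]
Under D1 or D2, $\psi$ may be replaced by $\psi^{(1)}$ or $\psi^{(2)}$ respectively. The series need not be centered, and the constants are unchanged if they are lagged by arbitrary amounts.
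\end{lem}

\begin{proof}[Proof of Theorem \ref{t1} and Theorem \ref{t3}(i),(ii)]
Let $\ve=n^{-\kappa}/\log n$. Call $j$ good if both $|S(X_jY)|$ and $|S(|X_j|)|$ are at most $n\ve(1+\sqrt{Q_j})$. Lemma \ref{key} also applies to the covariates $|X_j|$ and the constant response $1$. Hence the probability that at least $d$ indices are not good is $\lesssim\psi_n(p_n/d)$, with the stated replacements under D1 or D2.

By H\"older's inequality, $\sigma_j^2\le(E|X_{tj}|)^{2/3}(EX_{tj}^4)^{1/3}$, so $E|X_{tj}|\ge c$. For good $j$ we have $\sqrt{Q_j}\ge n^{-1}\sum_t|X_{tj}|\ge c-\ve(1+\sqrt{Q_j})$. Therefore
\begin{equation}\label{good}
Q_j\ge c,\qquad |\hat\rho_j-\rho_j\sigma_j^2/Q_j|=\frac{|S(X_jY)|}{nQ_j}\le C\ve .
\end{equation}

Next apply Lemma \ref{key} to the single covariate $X_j$ with response $X_j$, so that $\tau=r/2$. The inequality $|Q_j-\sigma_j^2|\le\ve'(1+\sqrt{Q_j})$ with $\ve'\le1$ forces $Q_j\le C$. The second entry of $\pi(\ve')$ is at most $n^{1-r/2}$. Thus, for $n^{-\kappa'}\le\ve'\le1$,
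\begin{equation}\label{sq}
P(|Q_j-\sigma_j^2|>C\ve')\lesssim\chi(\ve'):=n(n\ve')^{-r/2}+(n^{1/2+\alpha_x}\ve')^{-r}.
\end{equation}
Finally, let $v_j=EX_{tj}Y_{t+h}$. Then $\sum_jv_j^2=E(Y_{t+h}\sum_jv_jX_{tj})\le\|Y_0\|_2(\lmax\sum_jv_j^2)^{1/2}$, so
\begin{equation}\label{bessel}
\sum_j(EX_{tj}Y_{t+h})^2\le C\lmax\qquad\text{for every }h.
\end{equation}

For (i), a good $j$ with $|\rho_j|\le\ve$ has $|\hat\rho_j-\rho_j|\le C\ve$ by (\ref{good}). If $|\rho_j|>\ve$, the same conclusion holds outside the event in (\ref{sq}) with $\ve'=\ve/|\rho_j|$. Since $|\rho_j|\le C$ and $r>4$, we have $\chi(\ve')\le C\rho_j^2\chi(\ve)$. Summing over $j$ and using (\ref{bessel}) proves (i).

For (ii), apply Lemma \ref{key} to the active covariates only, and use (\ref{sq}) with $\ve'=1/\log n$. Outside an event of the stated probability, every active $j$ is good and has $Q_j\le3\sigma_j^2/2$. Then $|\hat\rho_j|\ge\frac23c_1n^{-\kappa}-C\ve\ge\gamma_n$.

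For (iii), (\ref{good}) shows that no good $j$ with $|\rho_j|\le c_4n^{-\kappa}$ is selected if $c_4$ is small. By (\ref{bessel}), at most $Cn^{2\kappa}\lmax$ indices have $|\rho_j|>c_4n^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2} and Theorem \ref{t3}(iii)]
Let $\ve=n^{-\kappa}$. Let $\zeta_{tj}$, $j\ge0$, be iid uniform signs, and put $X_{t1}=\zeta_{t1}$ and $Y_t=X_{t1}/2+\epsilon_t$.

\medskip\noindent\emph{A rare switch.}
Let $1\le\ell\le n$ and $m=\ell\lceil\log^3n\rceil$. Using further iid signs $\zeta'_t$, define, for $z,v>0$,
\[
G_t=m^{-1/2}\sum_{k=0}^{m-1}\zeta'_{t-k},\qquad\phi_t=\min\{(G_t-z)_+/v,\,1\},\qquad\Phi=\sum_{t=1}^n\phi_t .
\]
Hoeffding's inequality gives $P(G_t>z)\le e^{-z^2/2}$, and one sign changes $G_t$ by at most $2/\sqrt m$. Hence
\begin{equation}\label{sw1}
\|\phi_0\|_s\le e^{-z^2/(2s)},\qquad\delta_s(\phi_k)\le4v^{-1}m^{-1/2}e^{-z^2/(2s)}\one\{k<m\}.
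\end{equation}
For $t\le\ell$, $\sqrt m(G_t-G_1)$ is a sum of at most $2\ell$ independent signs. So $\phi_1=\cdots=\phi_\ell=1$ with probability at least
\[
P_0=P(G_1\ge z+2v)-\ell\exp(-v^2\log^3n/4).
\]
The windows of length $\ell$ starting at $1,1+2m,\ldots$ are independent, and at least $n/(3m)$ of them lie in the sample. Thus
\begin{equation}\label{sw2}
P(\Phi\ge\ell)\ge\tfrac12\min\{1,nP_0/(3m)\}.
\end{equation}
We use Cram\'er's theorem \cite[Chapter VIII]{P} in two forms. First, $P(G_1\ge x)\ge cx^{-1}e^{-x^2/2}$ for $1\le x=o(m^{1/6})$. Second, $\log P(G_1\ge x)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt m)$.

\medskip\noindent\emph{Model I: switches in the covariates.}
Let $n\ve^2\le\ell\le n$ and $A=n\ve/\ell\le1/\ve$. With independent copies $\phi_{tj}$ of the switch, set
\[
\epsilon_t=\zeta_{t0},\qquad X_{tj}=\zeta_{tj}+A\epsilon_t(\phi_{tj}-E\phi_0),\quad j\ge2 .
\]
Our choices below will satisfy $A\|\phi_0\|_r\le1$ and $AE\phi_0=o(\ve)$, and the model is then simple. Given $(\zeta_{t0},\zeta_{t1})_t$, the events $\{\Phi_j\ge\ell,\ \sum_t\zeta_{tj}Y_t\ge0\}$ are independent over $j$, each with probability at least $P(\Phi\ge\ell)/2$. Since $\epsilon_tY_t\in[1/2,3/2]$, on the $j$th event
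\[
\hat\rho_j\ge\frac{A\Phi_j/3}{4n+3A^2\Phi_j}\ge\frac{\ve}{21}.
\]
So $F_n$ stochastically dominates a binomial variable with parameters $p_n-1$ and $P(\Phi\ge\ell)/2$.

For Condition C, take $v=1/z$ and $e^{-z^2/2}=(Am^{1/2+\alpha_x}\log n)^{-r}$. Then $z^2\asymp\log n$, and (\ref{sw1}) gives $A\|\phi_0\|_r\le1$ and $\|X_j\|_{r,\alpha_x}\le C$. Also $AE\phi_0\le A(A^2\ell)^{-1}=1/(n\ve)=o(\ve)$. By (\ref{sw2}),
\[
P(\Phi\ge\ell)\gtrsim\min\{1,(n/\ell)(n\ve\,\ell^{\alpha_x-1/2})^{-r}\}.
\]
The better of $\ell=n$ and $\ell=\lceil n\ve^2\rceil$ makes this $\gtrsim\pi(\ve)=n^{-\theta}$. Hence $P(F_n\ge1)\gtrsim\min(1,p_nn^{-\theta})$, and Theorem \ref{t2}(ii) follows when $\theta_*=\theta$.

For Condition D2, take $\ell=n$, $v=z$ and $z^{1+2a}=\ve\sqrt m$. Then $A=\ve$, $z\to\infty$ and $z=o(\sqrt m)$. By (\ref{sw1}),
\[
A\sum_k\delta_s(\phi_k)\le4z^{2a}e^{-z^2/(2s)}\le Cs^a,
\]
so D2 holds. Moreover $P(\Phi\ge n)\ge e^{-Cz^2}$ and $z^2\lesssim n^{b_2}$. The binomial mean is therefore $p_n^{1-o(1)}$, which proves the second claim of Theorem \ref{t3}(iii).

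\medskip\noindent\emph{Model II: a switch in the error.}
Let $X_{tj}=\zeta_{tj}$ and $\epsilon_t=\ve\zeta_{t2}(\phi_t-E\phi_0)$. Choose the switch as for Condition C above, with $\ell=n$ and with $(q,\alpha_y)$ in place of $(r,\alpha_x)$. The model is simple and satisfies Condition C. If $\Phi=n$ and $\sum_t\zeta_{t1}\zeta_{t2}\ge0$, then $\hat\rho_2\ge\ve/2$. This event has probability $\gtrsim(n^{1/2+\alpha_y}\ve)^{-q}$.

\medskip\noindent\emph{Model III: simultaneous spikes.}
Let $y\ge1$, $A>0$, $w=y^{-q}$ and $\pi_0=\min\{1,1/(wA^r)\}$. Let $I_t$ be Bernoulli$(w)$, and let $J_{tj}$ be symmetric on $\{-1,0,1\}$ with $P(J_{tj}\ne0)=\pi_0$, all independent. Set
\[
\epsilon_t=yI_t\zeta_{t0},\qquad X_{tj}=\zeta_{tj}+AI_tJ_{tj},\quad j\ge2 .
\]
This model is simple and iid over time, with $\|\epsilon_t\|_q=1$ and $\|X_{tj}\|_r\le2$. Let $N=\sum_{t=1}^nI_t$. Consider the event that $J_{tj}=\zeta_{t0}$ at all $N$ spike times and $\sum_t\zeta_{tj}Y_t\ge0$. Given $(I_t,\zeta_{t0},\zeta_{t1})_t$, these events are independent over $j$, each with probability at least $(\pi_0/2)^N/2$. On the $j$th event,
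\begin{equation}\label{spike}
\hat\rho_j\ge\frac{NAy}{4n+4NA^2}.
\end{equation}

First let $y\ge\max(n^{1/q},\sqrt n\ve)$ and $A=n\ve/y\le\sqrt n$. Then $P(N=1)\ge ny^{-q}/e$, and for $N=1$ the bound (\ref{spike}) is at least $\ve/8$. The choice
\[
y=\max\big\{n^{1/q},\ \sqrt n\ve,\ ((n\ve)^r/p_n)^{1/(q+r)}\big\}
\]
gives $\pi_0\ge1/p_n$, and hence $P(F_n\ge1)\ge cny^{-q}$. Here $ny^{-q}$ is the minimum of $1$ and the middle term of $\psi_n(p_n)$. Taking the worst of the three models proves Theorem \ref{t2}(i).

If $\theta_*<\theta$, then $\kappa\ge1/2-1/q$, and we may take $y=n^{1/q}$. This gives $P(N=1)\ge1/e$ and $\pi_0=n^{-\theta_*}$, which completes the proof of Theorem \ref{t2}(ii).

For Condition D1, let $y=\ve^{-2/(q-2)}$ and $A=y/\ve$. Then $nw=n^{b_1}$, $wA^2=1$, $wAy=\ve$ and $\pi_0\ge n^{-C}$. With probability tending to one, $nw/2\le N\le2nw$. In that case (\ref{spike}) is at least $\ve/24$, and each event has conditional probability at least $\exp(-Cn^{b_1}\log n)=p_n^{-o(1)}$. This proves the first claim of Theorem \ref{t3}(iii).
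\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Condition E has the following consequences, uniformly in $j$. The $a_{ij}$ are bounded, and the modulus of the filter is bounded away from zero on the unit circle. Hence $E\tilde X_{tj}^2\ge c$, and the eigenvalues of $\Sigma_j$ lie in $[c,C]$. The autocovariances of $\epsilon_{t,j}$ decay geometrically.

Put $\nu_j=|\rho_j|+|\beta_j^M|$. Then $\nu_j\le C\sum_{|h|\le K}|EX_{tj}Y_{t+h}|\le C$, and (\ref{bessel}) gives
\begin{equation}\label{nu}
\sum_j\nu_j^2\le C\lmax .
\end{equation}
So (ii) follows from (i) with $c_2=c_5/2$.

Let $\ve=n^{-\kappa}/\log^2n$. Write $\gamma_{UV}(h)=EU_tV_{t+h}$, and let $\hat\gamma_{UV}(h)$ be its sample version with divisor $n$. Let $\partial$ consist of the first and last $K$ time points. We claim that, outside an event of probability $\lesssim R_n$, the following hold for all $j$ and all $|h|\le l_n$:
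\begin{enumerate}[(a)]
\item $Q_j\ge c$ and $|\hat\gamma_{X_jY}(h)-\gamma_{X_jY}(h)|\le C\ve\sqrt{Q_j}$;
\item $|\hat\gamma_{YY}(h)-\gamma_{YY}(h)|\le C\ve$ and $\max_{t\in\partial}|Y_t|\le\sqrt n\ve$;
\item if $\nu_j>\ve$, then $|\hat\gamma_{X_jX_j}(h)-\gamma_{X_jX_j}(h)|\le C\ve/\nu_j$ and $\max_{t\in\partial}X_{tj}^2\le n\ve/\nu_j$.
\end{enumerate}
The bound $Q_j\ge c$ is (\ref{good}). For the covariances, apply Lemma \ref{key} to the lagged series with sample size $n-|h|$, arguing as in (\ref{sq}) for (b) and (c). The bias $O(l_n/n)$ is negligible, and the union over $h$ costs a logarithm. The bounds on $\partial$ follow from Markov's inequality. For a given $j$, (c) fails with probability $\lesssim\nu_j^2\chi_n$, and we sum using (\ref{nu}). This proves the claim.

Work on this event, fix $j$, and drop it from the notation. If $\nu\le\ve$, then (a) gives $|\hat\rho|\sqrt Q\le C\ve$. By (b) and Cauchy--Schwarz, the residual sample autocovariances and their population counterparts are both within $C\ve$ of $\gamma_{YY}(h)$. If $\nu>\ve$, then $Q\le C$ and $|\hat\rho-\rho|\le C\ve$. The residual sample autocovariance equals
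\[
\hat\gamma_{YY}(h)-\hat\rho\{\hat\gamma_{XY}(h)+\hat\gamma_{XY}(-h)\}+\hat\rho^2\hat\gamma_{XX}(h),
\]
which by (a)--(c) is again within $C\ve$ of its counterpart. Bounding the spectral norm by row sums gives $\|\hat\Sigma_j-\Sigma_j\|\le Cl_n\ve=o(1)$. Therefore $\|\hat\Sigma_j^{-1}-\Sigma_j^{-1}\|\le Cl_n\ve$, and
\begin{equation}\label{gls}
|\hat\beta^M-\beta^M|\le\frac{C}{nQ}\,\big|X^T\Sigma_j^{-1}(Y-\beta^MX)\big|+Cl_n\ve .
\end{equation}

The filtered errors at times $t>K$ are uncorrelated with each other and with the first $K$ errors. Hence
\[
\Sigma_j^{-1}=\mathrm{diag}(\Gamma^{-1},0)+\varsigma^{-2}\sum_{t=K+1}^n\mathbf a_t\mathbf a_t^T ,
\]
where $\Gamma$ is the covariance matrix of the first $K$ errors, and $\mathbf a_t$ has entry $a_i$ in position $t-i$. This matrix differs from the Toeplitz matrix with entries $\omega_h=\varsigma^{-2}\sum_ia_ia_{i+|h|}$ only by bounded entries in $\partial\times\partial$.

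These entries contribute at most $Cn\ve Q$ to the bilinear form in (\ref{gls}). For the part involving $Y$ this follows from (b). For the part involving $\beta^MX$ it follows from $|\beta^M|\le\ve$ if $\nu\le\ve$, and from (c) otherwise. The Toeplitz matrix contributes
\[
n\sum_{|h|\le K}\omega_h\{\hat\gamma_{XY}(h)-\beta^M\hat\gamma_{XX}(h)\}.
\]
The population version of this sum is zero, by the definition of $\beta^M$. By (a) and the same two cases, the sum is at most $Cn\ve Q$ in absolute value. Thus $|\hat\beta^M-\beta^M|\le Cl_n\ve=o(n^{-\kappa})$.
\end{proof}

\subsection{A Self-Normalized Inequality for Cross Products}\label{a2}

We prepare the proof of Lemma \ref{key} with three lemmas. Write $[n]=\{1,\ldots,n\}$. A process $U_t=U(\xi_{t-k}:k\in\Lambda)$ has \emph{width} $L\ge1$ if $\min(|\Lambda|,n)\le L$. A function of two processes of widths $L$ and $M$ has width $L+M$.

Each innovation enters at most $L$ of $U_1,\ldots,U_n$. Finner's inequality \cite{F}, which is H\"older's inequality when $L\ge n$, therefore states that
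\begin{equation}\label{finner}
E\prod_{t\in T}g(U_t)\le\{Eg(U_0)^L\}^{|T|/L},\qquad g\ge0,\quad T\subset[n].
\end{equation}
If $|U_t|\le h$, take $g(x)=e^{\pm x/(Lh)}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This yields
\begin{equation}\label{bern}
P\Big(\Big|\sum_{t\in T}(U_t-EU_t)\Big|>\frac{|T|EU_0^2}h+uLh\Big)\le2e^{-u}.
\end{equation}

\begin{lem}\label{dec}
Let $g_k>0$ satisfy $\sum_{k\ge m}g_k\le C(m+1)^{-\alpha}$ for all $m\ge0$, and list the lags as $k_1,k_2,\ldots$ in decreasing order of $g_k$. Let $J=\lceil\log_2n\rceil$. For $V$ of the form (\ref{shift}), put $V^{(-1)}=0$, $V^{(J)}=V$, and
\[
V_t^{(\ell)}=E(V_t\mid\xi_{t-k_i},\,i\le2^\ell),\qquad0\le\ell<J.
\]
Then $V^{(\ell)}$ and the piece $V^{(\ell)}-V^{(\ell-1)}$ have width $L=2^\ell$. If $s\ge2$, $\|V_0\|_s\le A$, and $\delta_s(V_k)\le Ag_k$ for all $k$, this piece has $s$-norm at most $C\sqrt s\,AL^{-1/2-\alpha}$.
\end{lem}

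\begin{proof}
The widths are clear. Revealing $\xi_{t-k_1},\xi_{t-k_2},\ldots$ in turn gives a martingale converging to $V_t$. By Jensen's inequality, its $i$th increment has $s$-norm at most $\delta_s(V_{k_i})$. Martingale differences satisfy $\|\sum D_i\|_s^2\le(s-1)\sum\|D_i\|_s^2$ for $s\ge2$ \cite{R}. Hence
\begin{equation}\label{rio}
\|V_t-V_t^{(\ell)}\|_s^2\le sA^2\sum_{i>2^\ell}g_{k_i}^2 .
\end{equation}
By the ordering, $(i/2)g_{k_i}\le\sum_{k\ge\lfloor i/2\rfloor}g_k$. So $g_{k_i}\le Ci^{-1-\alpha}$, and the bound follows.
\end{proof}

\begin{lem}\label{energy}
Let $V$ have width $L$, with $\|V_0\|_s\le CL^{-1/2-\alpha}$ for some $s\ge2$ and $\alpha\ge0$. For $v>0$ there is an event $\mathcal A(V,v)$ with $P(\mathcal A(V,v)^c)\le CnL^{-1-s\alpha}v^{-s}$ such that, for each $T\subset[n]$ and $u\ge1$,
\[
P\Big(\mathcal A(V,v)\cap\Big\{\sum_{t\in T}V_t^2>C|T|/L+2uv^2\Big\}\Big)\le2e^{-u}.
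\]
\end{lem}

\begin{proof}
Let $h=v^2/L$ and $\mathcal A(V,v)=\{\sum_{t=1}^nV_t^2\one\{V_t^2>h\}\le v^2\}$. This sum has mean at most $n\|V_0\|_s^sh^{1-s/2}$, so Markov's inequality gives the first claim. For the second, apply (\ref{bern}) to $V_t^2\one\{V_t^2\le h\}$.
\end{proof}

The next lemma replaces the quantity $Lh$ in (\ref{bern}) by a bound on local sums. For $U$ of width $L<n$, let $\mathcal T(U)$ consist of the non-empty sets $T_i=\{t\in[n]:t-i\in\Lambda\}$. For $L\ge n$, let $\mathcal T(U)=\{[n]\}$. In both cases there are at most $n^2$ sets, each of size at most $L$.

\begin{lem}\label{local}
Let $U$ have width $L$, let $s>1$, and put $U_t^\star=\sup_iE(|U_t|^s\mid\mathcal F_i)^{1/s}$. For $b>0$ and $u\ge1$, with $C_s=2+1/(s-1)$,
\[
P\Big(|S(U)|>4\sqrt{unL}\,\|U_0\|_{2s}+C_sub,\ \max_{T\in\mathcal T(U)}\sum_{t\in T}U_t^\star\le b\Big)\le3e^{-u}.
\]
\end{lem}

\begin{proof}
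Let $\mathcal E$ be the event that the maximum is at most $b$. Since $U_t^\star\ge\max(|U_t|,E|U_t|)$, we have $|S(U)|\le2b$ on $\mathcal E$ if $L\ge n$. So assume $L<n$ and $0<\|U_0\|_{2s}<\infty$.

Put $R=\sqrt{unL}\,\|U_0\|_{2s}$ and $h=R/(uL)$. By (\ref{bern}), $|S(U\one\{|U|\le h\})|\le2R$ with probability at least $1-2e^{-u}$. Let $V_t=|U_t|\one\{|U_t|>h\}$. Since $V_t\le U_t^2/h$, we have $nEV_0\le n\|V_0\|_s\le R$. It remains to prove, with $\lambda=(s-1)/b$, that
\begin{equation}\label{pois}
E\Big[\one_{\mathcal E}\exp\Big(\lambda\sum_{t=1}^nV_t\Big)\Big]\le\exp(\lambda n\|V_0\|_s).
\end{equation}
Indeed, (\ref{pois}) gives $\sum_tV_t\le R+ub/(s-1)$ on $\mathcal E$, except with probability $e^{-u}$.

Let $x_{t,i}=E(V_t^s\mid\mathcal F_i)$. Only the coordinates $t\in T_i$ change at step $i$, and there are finitely many steps with $T_i\neq\emptyset$. Fix $i$, and write $x_t=x_{t,i-1}$ and $x_t'=x_{t,i}$ for $t\in T_i$. Coordinates with $x_t=0$ remain zero and are omitted. Define
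\[
\varphi(z)=\exp\Big(\lambda\sum_{t\in T_i}z_t^{1/s}\Big),\qquad
\mathcal E_i=\Big\{\sum_{t\in T_i}\max(x_t,x_t')^{1/s}\le b\Big\}.
\]
Then $\mathcal E\subset\mathcal E_i\in\mathcal F_i$. The second derivative of $\varphi$ in a direction $(w_t)$ is
\[
\varphi(z)\,\frac\lambda s\Big[\frac\lambda s\Big(\sum z_t^{1/s-1}w_t\Big)^2-\frac{s-1}s\sum z_t^{1/s-2}w_t^2\Big].
\]
By Cauchy--Schwarz, this is non-positive whenever $\sum z_t^{1/s}\le b$. So on $\mathcal E_i$ the function $\varphi$ is concave along the segment from $x$ to $x'$, and
\[
\varphi(x')\le\varphi(x)\Big[1+\frac\lambda s\sum x_t^{1/s-1}(x_t'-x_t)\Big].
\]
On the $\mathcal F_{i-1}$-measurable event $\{\sum x_t^{1/s}\le b\}$, which contains $\mathcal E_i$, the bracket is at least $1-\lambda b/s>0$ and has conditional mean one. Hence $E[\one_{\mathcal E_i}\varphi(x')\mid\mathcal F_{i-1}]\le\varphi(x)$. It follows that $\exp(\lambda\sum_{t=1}^nx_{t,i}^{1/s})\prod_{k\le i}\one_{\mathcal E_k}$ is a supermartingale, which proves (\ref{pois}).
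\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Let $x=p_n/d$ and $\ve\in[n^{-1/2},1]$. Let $X$ be any process satisfying the conditions on a covariate, and put $Q=|X|_2^2/n$.

\medskip\noindent\emph{Step 1: reduction.}
In each case we shall find $u\ge1$, $\pi_*\ge e^{-u}$, $B=C(\log n)^C$, and an event $\mathcal G$ not depending on $X$, such that
\begin{equation}\label{goal}
P\big(\mathcal G\cap\{|S(XY)|>Bn\ve(1+Q)\}\big)\lesssim\pi_* .
\end{equation}
Apply (\ref{goal}) to $2^{-i}X$ for $0\le i\le\lceil u\rceil$, and note that $P(Q>4^u)\le C4^{-u}$. Using the least $i\ge0$ with $4^i\ge Q$, we obtain $|S(XY)|\le4Bn\ve(1+\sqrt Q)$ on $\mathcal G$, except with probability $\lesssim u\pi_*$. By Markov's inequality, the probability that this bound fails for at least $d$ covariates is
\begin{equation}\label{total}
\lesssim P(\mathcal G^c)+xu\pi_* .
\end{equation}
It suffices to bound (\ref{total}) by the stated rate, since we may then replace $\ve$ by $\ve/(4B)$. The arguments below use only the widths and norms in the decompositions of Lemma \ref{dec}. Lagging changes neither, which gives the last assertion of the lemma.

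Self-normalization enters through the function
\[
f(z,w)=w\,\mathrm{sgn}(z)\min(|z|,|w|/\ve).
\]
It is $|w|$-Lipschitz in $z$, and satisfies $|f(z,w)|\le\min(|zw|,w^2/\ve)$ and $|zw-f(z,w)|\le\ve z^2$. Thus, for any processes $H$ and $W$,
\begin{equation}\label{clip}
|S(HW)|\le|S(f(H,W))|+\ve(|H|_2^2+nEH_0^2).
\end{equation}

\medskip\noindent\emph{Step 2: products of pieces under Condition C.}
Let $u=\log^2n$. Events of probability $O(n^3e^{-u})$ are negligible compared with all the bounds in Steps 2 and 3, and we omit them. Use Lemma \ref{dec} with $g_k=\delta_r(X_k)+2^{-k}$ to split $X$ into $J+1$ pieces, and split $Y$ in the same way using $\delta_q(Y_k)$. Let $Z$ be a piece of $X$ of width $L$, and $W$ a piece of $Y$ of width $M$. Then $L,M\le2n$ and
\[
\|Z_0\|_r\le CL^{-1/2-\alpha_x},\qquad\|W_0\|_q\le CM^{-1/2-\alpha_y}.
\]
Put $\bar Z_t=\sup_iE(|Z_t|^\tau\mid\mathcal F_i)^{1/\tau}$, and define $\bar W$ likewise. These processes have the same widths as $Z$ and $W$. Since $\tau<\min(q,r)$, Doob's inequality shows that they satisfy the same norm bounds.

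Choose a number $y$ with
\begin{equation}\label{yrange}
\sqrt n\ve\le y\le\min\{n\ve,\ n^{1/2+1/q+\alpha_y}\ve\},
\end{equation}
and put $y_M=yM^{-1/q-\alpha_y}$ and $v_L=n\ve/\sqrt{L+y^2}$. Let $\mathcal G$ be the intersection of the events $\mathcal A(\bar W,y_M)$ over the pieces of $Y$. By Lemma \ref{energy}, $P(\mathcal G^c)\lesssim ny^{-q}$ and
\begin{equation}\label{piL}
P(\mathcal A(\bar Z,v_L)^c)\le CnL^{-1-r\alpha_x}(L+y^2)^{r/2}(n\ve)^{-r}.
\end{equation}
The quantity $My_M^2$ is monotone in $M$, so (\ref{yrange}) gives $My_M^2\le C(n\ve)^2$. On $\mathcal G\cap\mathcal A(\bar Z,v_L)$, Lemma \ref{energy} and Cauchy--Schwarz give, for all $T\in\mathcal T(ZW)$,
\[
\Big(\sum_{t\in T}\bar Z_t\bar W_t\Big)^2\lesssim\Big(1+\frac ML+v_L^2\Big)\Big(1+\frac LM+y_M^2\Big)
\le C\{v_L^2(L+y^2)+n+My_M^2\}\le C(n\ve)^2 .
\]
Apply Lemma \ref{local} with $s=\tau/2$. We have $(ZW)_t^\star\le\bar Z_t\bar W_t$ and $\|Z_0W_0\|_\tau\le C(LM)^{-1/2}$. Therefore
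\begin{equation}\label{pair}
|S(ZW)|\lesssim n\ve\qquad\text{on }\mathcal G\cap\mathcal A(\bar Z,v_L).
\end{equation}
Summing (\ref{pair}) and (\ref{piL}) over all pieces proves (\ref{goal}) with
\begin{equation}\label{first}
P(\mathcal G^c)\lesssim ny^{-q},\qquad\pi_*=n\{y/(n\ve)\}^r+(n^{1/2+\alpha_x}\ve)^{-r}.
\end{equation}

\medskip\noindent\emph{Step 3: self-normalization of the narrow pieces.}
Now take $y=\sqrt n\ve$. Let $L_0=2^{\ell_0}$ be the largest power of two not exceeding $n\ve^2$, and let $H=X^{(\ell_0)}$. We use (\ref{pair}) only for $L>L_0$. In that range, (\ref{piL}) is at most $CnL^{r/2-1-r\alpha_x}(n\ve)^{-r}$. Evaluating this at $L=n\ve^2$ and at $L=2n$ shows that it is at most $C\pi(\ve)$.

On the same events, Lemma \ref{energy} with $T=[n]$ gives $|Z|_2^2\lesssim n/L+v_L^2\le2n$. Hence $|H|_2^2\lesssim n(1+Q)$.

The process $U=f(H,W)$ has width $L_0+M$, with $\|U_0\|_\tau\le CM^{-1/2}$ and $U_t^\star\le\bar W_t^2/\ve$. On $\mathcal G$, Lemma \ref{energy} gives
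\[
\sum_{t\in T}U_t^\star\lesssim(L_0+y^2)/\ve\le2n\ve,\qquad T\in\mathcal T(U).
\]
Lemma \ref{local} then yields $|S(U)|\lesssim\sqrt{nL_0}+n\ve\le2n\ve$. By (\ref{clip}), $|S(HW)|\lesssim n\ve(1+Q)$. So (\ref{goal}) also holds with
\begin{equation}\label{second}
P(\mathcal G^c)\lesssim n(\sqrt n\ve)^{-q},\qquad\pi_*=\pi(\ve).
\end{equation}

Let $y_0=((n\ve)^r/x)^{1/(q+r)}\le n\ve$, so that
\[
ny_0^{-q}=xn\{y_0/(n\ve)\}^r=x^{\tau/r}n(n\ve)^{-\tau}.
\]
If $y_0\le\sqrt n\ve$, use (\ref{second}). Otherwise use (\ref{first}) with $y=\min(y_0,n^{1/2+1/q+\alpha_y}\ve)$. In both cases (\ref{total}) is $\lesssim\psi(\ve,x)$.

\medskip\noindent\emph{Step 4: truncation of the response.}
For the two remaining cases, let $y>0$ be a new parameter. Replace each piece $W'$ of $Y$, of width $M$, by $W=W'\one\{|W'|\le y/\sqrt M\}$. Then $\|W_0'-W_0\|_2^2\le Cy^{2-q}/M$. The sum $Y^\circ$ of the truncated pieces therefore satisfies $\|Y_0-Y^\circ_0\|_2^2\le Cy^{2-q}$. Let $\mathcal G=\{|Y-Y^\circ|_2^2\le n\ve^2\}$, so that
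\begin{equation}\label{G2}
P(\mathcal G^c)\le Cy^{2-q}\ve^{-2}.
\end{equation}
If $y^{2-q}\le\ve^2$, Cauchy--Schwarz gives $|S(X(Y-Y^\circ))|\le Cn\ve(1+Q)$ on $\mathcal G$. It then remains to bound $S(XW)$ for each truncated piece $W$.

\medskip\noindent\emph{Step 5: Condition D1.}
Take $u=2q\log(nx)$ and $y^2=n\ve^2/u$. The right side of (\ref{G2}) is of order $\psi^{(1)}(\ve,x)$. We may assume $y^{2-q}\le\ve^2$, as the claim is otherwise trivial. Then $y\ge1$ and $u\le n\ve^2$.

Decompose $X$ with $g_k=\varrho^k$. By (\ref{rio}), a piece $Z$ of width $L$ has $\|Z_0\|_2\le C\varrho^{L/2}$. We can therefore choose $L_0=2^{\ell_0}\asymp\log n$ so that $H=X^{(\ell_0)}$ has $\|X_0-H_0\|_2\le1/n$, and so that $P(|Z_0|>1/n)\le e^{-cL}/n$ for all $L>L_0$. For these pieces, (\ref{finner}) gives
\[
E\exp\big(c\,\#\{t\in[n]:|Z_t|>1/n\}\big)\le(1+1/n)^{n/L}\le e .
\]
So, except with probability $CJe^{-u}$, we have $|X_t-H_t|\le J/n$ at all but $CJu$ time points. Also $|f(\cdot,W_t)|\le h:=n\ve/(uM)$. Hence
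\[
|S(f(X,W))-S(f(H,W))|\le CJuh+Jy+C\lesssim n\ve .
\]
Since $Ef(H_0,W_0)^2\le C/M$, inequality (\ref{bern}) gives, except with probability $2e^{-u}$,
\[
|S(f(H,W))|\le Cu/\ve+u(L_0+M)h\lesssim n\ve .
\]
Applying (\ref{clip}) to $X$ and $W$ proves (\ref{goal}) with $\pi_*=e^{-u}$. Finally, $xue^{-u}\le Cn^{-q}\le C\psi^{(1)}(\ve,x)$.

\medskip\noindent\emph{Step 6: Condition D2.}
Let $u=n^{-\eta/2}(n\ve^2)^{1/(1+2a)}$. We may assume $u\ge n^{\eta/2}$, as otherwise $\psi^{(2)}\ge1/e$. Put $y=n^{\eta/8}$ and $a'=a+\eta/8$. Carry out Step 4 with $\alpha_y=0$ and with $q$ so large that $y^{2-q}\ve^{-2}\le n^{-1/\eta}$.

Decompose $X$ using the summable sequence
\[
g_k=2^{-k}+\sum_{i\ge1}2^{-ia'}\delta_{2^i}(X_k).
\]
Then $\delta_s(X_k)\le(2s)^{a'}g_k$ for all $s\ge2$. By Lemma \ref{dec}, a piece $Z$ of width $L$ has $\|\sqrt LZ_0\|_s\le Cs^{1/2+a'}$ for all $s\ge2$. Hence $V_t=(LZ_t^2)^{1/(1+2a')}$ satisfies $Ee^{cV_0}\le2$.

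By a union bound and (\ref{finner}), we have $\max_tV_t\le Cu$ and $\sum_tV_t\le C(n+uL)$, except with probability $3ne^{-u}$. On this event, both $|Z|_2^2$ and $nEZ_0^2$ are at most $v^2:=Cu^{2a'}(n/L+u)$.

If $uL\ge n$, Cauchy--Schwarz gives $|S(ZW)|\le2y\sqrt n\,v$. If $uL<n$, truncate $U=ZW$ at $h=yv/(M\sqrt{uL})$. Bound the excess by $U_t^2/h$ and apply (\ref{bern}) to the rest. Except with probability $2e^{-u}$, this gives
\[
|S(ZW)|\le\frac{3y^2v^2}{Mh}+u(L+M)h\le5yv\sqrt{uL}.
\]
In both cases $|S(ZW)|\le Cy\sqrt n\,u^{1/2+a'}\le Cn\ve$. Summing over the pieces proves (\ref{goal}) with $\pi_*=ne^{-u}$. Since $une^{-u}\le C\exp(-n^{-\eta/2}u)$, the bound (\ref{total}) is $\lesssim\psi^{(2)}(\ve,x)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CSWX} X. Chen, Q.-M. Shao, W. B. Wu and L. Xu (2016). Self-normalized Cram\'er-type moderate deviations under dependence. \emph{Ann. Statist.} 44.
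\bibitem{FL} J. Fan and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.
\bibitem{FS} J. Fan and R. Song (2010). Sure independence screening in generalized linear models with NP-dimensionality. \emph{Ann. Statist.} 38.
\bibitem{F} H. Finner (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.
\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47.
\bibitem{H} J. B. Hill (2026). A high dimensional wild bootstrap max-test for detecting the presence of significant predictors. arXiv:2604.27813.
\bibitem{KV} J. H. Kim and V. H. Vu (2000). Concentration of multivariate polynomials and its applications. \emph{Combinatorica} 20.
\bibitem{LPZZ} G. Li, H. Peng, J. Zhang and L. Zhu (2012). Robust rank correlation based screening. \emph{Ann. Statist.} 40.
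\bibitem{LXW} W. Liu, H. Xiao and W. B. Wu (2013). Probability and moment inequalities under dependence. \emph{Statist. Sinica} 23.
\bibitem{MRT} T. Ma, Z. Ren and G. C. Tseng (2017). Variable screening with multiple studies. arXiv:1710.03892.
\bibitem{P} V. V. Petrov (1975). \emph{Sums of Independent Random Variables}. Springer.
\bibitem{R} E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22.
\bibitem{W} W. B. Wu (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102.
\bibitem{WW} W. B. Wu and Y. N. Wu (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. \emph{Electron. J. Stat.} 10.
\bibitem{XGLK} H. Xu, S. Guerrier, R. Li and Y. Ke (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.
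\bibitem{Y} K. Yousuf (2018). Variable screening for high dimensional time series. \emph{Electron. J. Stat.} 12. arXiv:1705.07950.
\bibitem{YF} K. Yousuf and Y. Feng (2018). Partial distance correlation screening for high dimensional time series. arXiv:1802.09116.
\bibitem{Z} D. Zhang (2021). Robust estimation of the mean and covariance matrix for high dimensional time series. \emph{Statist. Sinica} 31.
\bibitem{ZW} D. Zhang and W. B. Wu (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} 45.
\end{thebibliography}

\end{document}
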